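# Representing Theories of Actual Causation by Modular Causal Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule of a causal logic program can ask whether some events were *necessary* for an atom, or whether they *contributed* to it. Fandinno (2016) left open how these relations compare with counterfactual definitions of actual causation, and suggested translating structural equations into programs. We study this question for finite acyclic models over a fixed finite library of mechanisms. A translation is *modular* if it replaces each equation by a fixed stratified set of rules about its own variable.

We prove that a definition of causation is reproduced exactly by a modular translation with bounded nesting of contributory literals if and only if it is expressible in second-order logic with quantifiers over sets and subrelations of the ancestor relation. If the translation does not use the application operator, the corresponding logic is monadic second-order logic (MSO). In particular, the original, updated and modified Halpern–Pearl definitions all have negation-free translations of linear size.

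Contributory literals are indispensable for this. Without them, modular translations yield exactly those families of necessary sets that are MSO-definable and invariant under unravelling. This excludes all three definitions, already for Boolean gates. We also show that no modular translation makes the contributing inputs of Boolean models exactly those with the greatest degree of responsibility.

## 1 Introduction

There are two traditional ways of explaining why an event happened (Hall 2004). One exhibits a process that produced it. The other asks what would have happened had things been different. The second underlies the definitions of *actual causation* in structural models, notably the three Halpern–Pearl (HP) definitions (Halpern and Pearl 2001, 2005; Halpern 2015). The first is natural in Logic Programming, where every true atom has a derivation.

Cabalar et al. (2014) turned derivations into algebraic *causal values*. Fandinno (2016) added non-monotonic *causal literals* that inspect these values, so that a law about causation becomes a single rule such as

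$$prison(suzy)\ \leftarrow\ suzy\ \text{necessary for}\ event(dead). \tag{1}$$

This rule is elaboration tolerant (McCarthy 1998): it stays the same when the description of the domain changes. Its verdicts, however, depend on what necessary and contributory causes amount to. Fandinno related the former informally to the modified HP definition, and the latter to earlier definitions. He posed the formal comparison as an open problem, and proposed translating structural equations into programs. The most obvious translation does not work.

**Example 1.** Suzy refuses to shoot a prisoner. Billy shoots exactly when she refuses, and either shot is fatal. The equations are

$$suzy=0,\qquad billy=\neg suzy,\qquad dead=suzy\vee billy. \qquad\square$$

Write $val_v(X)$ for "$X$ has value $v$", and label each rule with the variable it describes. The relevant rules are

$$\begin{array}{ll}
suzy:\ val_0(suzy) & dead:\ val_1(dead)\leftarrow val_1(suzy)\\
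billy:\ val_1(billy)\leftarrow val_0(suzy)\qquad & dead:\ val_1(dead)\leftarrow val_1(billy)
\end{array}$$

together with $event(dead)\leftarrow val_1(dead)$. The only cause of the death is the chain $suzy\cdot billy\cdot dead$, so rule (1) imprisons Suzy for refusing to shoot. None of the HP definitions regards her refusal as a cause, because her shot would also have killed the prisoner.

We could compute the HP causes beforehand and write them into the program, but this would give up elaboration tolerance. The question is whether each equation can be translated *on its own*, so that the causal stable model of the union has the right causes. We answer it positively for the HP definitions, and characterise all the definitions for which it can be done with bounded nesting of contributory literals.

Our contributions are organised as follows. Section 2 recalls causal programs, and Section 3 defines theories of causation and modular translations. Section 4 contains the main result, the characterisation by second-order logics. One consequence is a single translation in which the necessary causes are those of Halpern (2015) and the contributory causes are those of Halpern and Pearl (2005). Section 5 characterises the necessary sets obtainable without contributory literals, and identifies those of the obvious translation. Section 6 exhibits a causal notion beyond all modular translations. Section 7 discusses related work. The proofs are in the Appendix.

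## 2 Causal Programs

We recall the definitions of Cabalar et al. (2014) and Fandinno (2016), using the representation of values by graphs. All sets of labels are finite.

**Definition 1 (Causal value).** A *causal graph* is a reflexive and transitive directed graph whose vertices are labels. The *product* $G*H$ is the transitive closure of $G\cup H$. The *application* $G\cdot H$ is formed in the same way, after adding an edge from every vertex of $G$ to every vertex of $H$.

A *value* is a set of causal graphs closed under supergraphs. For values $t$ and $u$, the sum $t+u$ is their union, $t*u$ is their intersection, and $t\cdot u$ is generated by the graphs $G\cdot H$ with $G\in t$ and $H\in u$. $\square$

We write $G\le t$ for $G\in t$. A graph is identified with the value it generates, and a label with its one-vertex graph. The empty value is $0$ and the empty graph is $1$. Product and application distribute over sums. The *causes* of $t$ are its subgraph-minimal members, and they form the set $\max t$. A *term* is an expression built from labels, $0$ and $1$ by these operations. A graph *meets* a set of labels if it has a vertex in that set.

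***Syntax.*** We use three kinds of *causal literal*: an atom $A$, which is called *regular*, and the expressions $(\mathcal A\text{ necessary for }A)$ and $(\mathcal A\text{ contributed to }A)$, where $\mathcal A$ is a set of labels. Braces around singletons are omitted.

**Definition 2 (Causal program).** A *program* is a finite set of rules $r:A\leftarrow B_1,\dots,B_m$. Here $r$ is a label or $1$, $A$ is an atom, and each $B_i$ is a term, a causal literal, or a causal literal negated once or twice. $\square$

In this paper an omitted rule label always stands for $1$.

***Semantics.*** An interpretation $I$ maps atoms to values. The other literals are evaluated by

$$I(\mathcal A\text{ contributed to }A)=\sum\{G\in\max I(A)\mid G\text{ meets }\mathcal A\},$$

$$I(\mathcal A\text{ necessary for }A)=\begin{cases}I(A)&\text{if every }G\in\max I(A)\text{ meets }\mathcal A,\\ 0&\text{otherwise.}\end{cases}$$

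We write $I\models B$ when $I(B)\ne0$. The value of $not\ B$ is $0$ if $I\models B$, and $1$ otherwise. A rule is satisfied when $(I(B_1)*\dots*I(B_m))\cdot r$ is included in $I(A)$.

The *reduct* $\Pi^I$ of a program $\Pi$ replaces negated literals by their values under $I$. It also replaces each non-regular literal $B$ on an atom $A$ by a new literal. Under an interpretation $J$, the new literal selects those causes of $J(A)$ that are subgraphs of some cause of $I(B)$. We call $I$ a *causal stable model* of $\Pi$ if it is the least model of $\Pi^I$. Causal stable models are models of $\Pi$.

A program is *stratified* if its atoms can be arranged in strata so that no body atom is above the head, and atoms in negated or non-regular literals are strictly below the head. Such a program has a unique causal stable model, which is computed one stratum at a time (Fandinno 2016, Theorem 3 and Proposition 3). Literals on lower strata are replaced by their values, and the direct consequences operator is iterated from $0$.

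## 3 Structural models and modular translations

Fix a finite set $D$ of at least two values and a finite *library* of *mechanisms*. Each mechanism $\sigma$ has an arity $k\ge0$ and denotes a function $D^k\to D$. The library is *Boolean* if $D=\{0,1\}$.

**Definition 3 (Model).** A *model* $M$ is a finite set of variables, each with one equation $X=\sigma(X_1,\dots,X_k)$, such that the parent relation is acyclic. We write $X\preceq Z$ if $X$ is $Z$ or an ancestor of $Z$. The submodel on $\{X\mid X\preceq Z\}$ is denoted by $M_Z$. A model is *rooted*, with *root* $Y$, if $M=M_Y$. $\square$

The context is regarded as already substituted into the equations, so every variable has an *actual value*. The effect to be explained is that the root has its actual value. An *intervention* replaces some equations by constants. To *freeze* a variable is to set it to its actual value.

**Definition 4 (HP causes).** Let $\mathcal A$ be a set of variables of a model with root $Y$.

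- $\mathcal A$ passes the *modified* test if $Y$ changes its value under some intervention that sets $\mathcal A$ arbitrarily and freezes some other variables.
- $\mathcal A$ passes the *original* test if there is a setting $w$ of a set $W$ disjoint from $\mathcal A$ such that:
  - (a) $Y$ changes its value under $w$ together with some setting of $\mathcal A$;
  - (b) $Y$ keeps its actual value under $w$ whenever $\mathcal A$ and any further variables outside $W$ are frozen.
- The *updated* test is like the original one, but (b) must also hold when only a subset of $W$ is set according to $w$, and the rest of $W$ is left alone.

In each case a *cause* is a minimal set that passes the test. $\square$

**Definition 5 (Theory of causation).** A *theory* $(\mathcal N,\mathcal C)$ assigns to every rooted model $M$, invariantly under isomorphism, a family $\mathcal N(M)$ of non-empty sets of variables and a set $\mathcal C(M)$ of variables. The family $\mathcal N(M)$ is closed under supersets, and its minimal members are subsets of $\mathcal C(M)$. $\square$

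Intuitively, $\mathcal N(M)$ lists the sets that count as necessary, and $\mathcal C(M)$ lists the variables that count as contributing. For $d\in\{\mathrm{orig},\mathrm{upd},\mathrm{mod}\}$, let $\mathcal N_d$ consist of the sets that contain a cause according to definition $d$. Let $\mathcal C_d$ consist of the variables that belong to such a cause. The empty set passes no test, so each $(\mathcal N_d,\mathcal C_d)$ is a theory. By Theorem 2.3 of Halpern (2015), so are $(\mathcal N_{\rm mod},\mathcal C_{\rm orig})$ and $(\mathcal N_{\rm mod},\mathcal C_{\rm upd})$. We call these five the *HP theories*.

**Definition 6 (Modular translation).** A *modular translation* $\tau$ has finitely many unary predicates, one of which is $event$. It also has finitely many *global labels* and *local label symbols*. It assigns to each $k$-ary mechanism $\sigma$ a stratified program $\tau_\sigma$, written with placeholders $x,x_1,\dots,x_k$, in which:

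1. every head has the form $p(x)$;
2. every body atom has the form $p(x)$ or $p(x_i)$;
3. every label is global, or is $\ell(x)$ for a local symbol $\ell$, or is $x$ itself.

The *block* of a variable with equation $X=\sigma(X_1,\dots,X_k)$ is the corresponding instance of $\tau_\sigma$. The program $\tau(M)$ is the union of all blocks. $\square$

The label $X$ stands for the event that $X$ took its actual value. All other labels are auxiliary. The program $\tau(M)$ is stratified and has size linear in $M$. We denote its causal stable model by $I_M$. Changing one equation changes one block. The value of $p(X)$ depends only on $M_X$, so the same program explains all variables at once.

**Definition 7 (Capturing).** A translation $\tau$ *captures* $(\mathcal N,\mathcal C)$ if, for every model $M$ with root $Y$, every set of variables $\mathcal A$ and every variable $X$,

$$\begin{aligned}
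I_M\models(\mathcal A\text{ necessary for }event(Y))&\quad\text{iff}\quad\mathcal A\in\mathcal N(M),\\
I_M\models(X\text{ contributed to }event(Y))&\quad\text{iff}\quad X\in\mathcal C(M).
\end{aligned}$$

If the first equivalence holds, we say that $\tau$ *captures* $\mathcal N$. $\square$

Every modular translation captures some theory. Indeed, if $\mathcal A$ is a minimal necessary set and $X\in\mathcal A$, then some cause avoids $\mathcal A\setminus\{X\}$ and therefore contains $X$.

A translation is *bounded* if its predicates can be assigned levels so that no body predicate is above the head, and predicates inside contributory literals are strictly below it. The nesting of contributory literals is then bounded independently of the model. A translation is *flat* if it does not use application, that is, every rule label is $1$ and no term contains "$\cdot$". The causes of a flat translation are just sets of labels.

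## 4 Translations with contributory literals

We view a model as a relational structure. It has a unary predicate for each mechanism, and binary predicates $par_i(x,z)$ meaning that $x$ is the $i$-th parent of $z$.

**Definition 8 (Definability).** *Monadic second-order logic* (MSO) quantifies over variables of the model and over sets of them. *Ancestral second-order logic* (ASO) also quantifies over *ancestral relations*, that is, binary relations included in $\preceq$. A theory is *definable* in a logic if two formulas $\nu(S)$ and $\gamma(x)$ define $\mathcal N(M)$ and $\mathcal C(M)$ in every rooted model $M$. $\square$

**Theorem 1.** *Let $(\mathcal N,\mathcal C)$ be a theory over a finite library.*

1. *It is captured by a bounded modular translation iff it is ASO-definable.*
2. *It is captured by a flat bounded modular translation iff it is MSO-definable.*

*In both cases the translation can be chosen without negation and without necessary literals.* $\square$

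The two directions rest on the following results.

**Proposition 1.** *Let $\varphi(S)$ be an ASO formula with one free set variable. There is a bounded modular translation, without negation or necessary literals, with a predicate $q$ such that*

$$I_M(q(Y))=K*\sum\Big\{\prod S\ \Big|\ M\models\varphi(S)\Big\}$$

*for every model $M$ with root $Y$. Here $K$ is a causal graph, depending on $M$, whose vertices are auxiliary and include a global label. If $\varphi$ is an MSO formula, the translation is flat.* $\square$

**Proposition 2.** *The theory captured by a bounded modular translation is ASO-definable. If the translation is also flat, the theory is MSO-definable.* $\square$

The next example shows how a contributory literal evaluates a quantifier.

**Example 2.** Consider the program

$$test\leftarrow c,\ (a^0+a^1),\ (b^0+b^1)\qquad\quad test\leftarrow(a^0+b^0)$$
$$w\leftarrow(c\text{ contributed to }test),\ b^0,\ b^1$$

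The first rule offers one derivation for each assignment to two bits $a$ and $b$. The second makes redundant the derivations whose assignment satisfies $\neg a\vee\neg b$. The contributory literal therefore has value $c*a^1*b^1$. Multiplying by $b^0*b^1$ hides the choice made for $b$. Up to the constant factor $c*b^0*b^1$, the value of $w$ is $a^1$, which represents $\exists b\,\neg(\neg a\vee\neg b)$. $\square$

In the proof of Proposition 1, sets are stored in the vertices of a cause and ancestral relations in its edges.

**Corollary 1.** *Over every finite library, each of the five HP theories is captured by a flat bounded modular translation without negation.* $\square$

For $(\mathcal N_{\rm mod},\mathcal C_{\rm upd})$, one program makes both of the informal correspondences mentioned in the Introduction exact. In Example 1, this program makes $billy$ necessary for $event(dead)$, while $suzy$ is neither necessary nor contributory. By splitting, rule (1) can be added to it and does not fire.

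The two parts of Theorem 1 describe different classes, so the edges of causal graphs add expressive power. Take a library with a constant and a unary mechanism, whose rooted models are chains. Let $\mathcal N(M)$ consist of the sets containing at least half of the variables, and let $\mathcal C(M)$ contain all variables. On a chain, every binary relation is the union of an ancestral relation and the converse of another. Hence ASO can assert that an injection exists, and it defines this theory. MSO cannot, since on words it defines only regular languages.

## 5 Translations without contributory literals

Since the modified HP definition resembles necessity, one might expect necessary literals and negation to be enough for it. They are not.

**Definition 9 (Unravelling).** The *unravelling* $M^u$ of a rooted model is the tree-shaped model obtained by recursively giving each variable its own copies of its parents. For a set $\mathcal A$ of variables, $\mathcal A^u$ is the set of all their copies. The family $\mathcal N$ is *invariant under unravelling* if, for all $M$ and $\mathcal A$, we have $\mathcal A\in\mathcal N(M)$ iff $\mathcal A^u\in\mathcal N(M^u)$. $\square$

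**Theorem 2.** *Let $(\mathcal N,\mathcal C)$ be a theory over a finite library. Then $\mathcal N$ is captured by a modular translation without contributory literals iff it is MSO-definable and invariant under unravelling.* $\square$

**Corollary 2.** *Over a Boolean library containing $0$, $\neg$ and $\vee$, no modular translation without contributory literals captures $\mathcal N_{\rm orig}$, $\mathcal N_{\rm upd}$ or $\mathcal N_{\rm mod}$.* $\square$

We can now explain the behaviour seen in the Introduction. The *direct translation* of a Boolean mechanism $\sigma$ has a rule

$$x:\ val_v(x)\leftarrow val_{v_1}(x_{i_1}),\dots,val_{v_j}(x_{i_j})$$

for each partial assignment $x_{i_1}=v_1,\dots,x_{i_j}=v_j$ that forces $\sigma$ to take the value $v$. It also has the rules $event(x)\leftarrow val_v(x)$ for $v=0,1$.

**Proposition 3.** *Under the direct translation of a Boolean model $M$ with root $Y$, a set $\mathcal A$ of variables is necessary for $event(Y)$ iff $\mathcal A^u\in\mathcal N_{\rm mod}(M^u)$.* $\square$

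The direct translation thus agrees with the modified definition on Boolean trees. In Example 1, it behaves as if there were two Suzys, one watched by Billy and one facing the prisoner.

Giving up modularity does not remove the need for contributory literals, unless the program is allowed to be very large.

**Theorem 3.** *Over some finite Boolean library there are rooted models $M_m$ with $O(m^2)$ variables that have the following property for all large $m$. Let $\Pi$ be any program without contributory literals, $I$ a causal stable model of $\Pi$, and $A$ an atom. If the sets of variables necessary for $A$ in $I$ are exactly those of $\mathcal N_{\rm mod}(M_m)$, then $\Pi$ has at least $2^{m^{1/4}}$ symbols.* $\square$

With contributory literals, Corollary 1 gives programs of size $O(m^2)$ for the same models.

## 6 Degrees of responsibility

Some established causal notions are beyond all modular translations. Chockler and Halpern (2004) define the *degree of responsibility* of a variable $X$ as $1/(k+1)$. Here $k$ is the least number of variables given non-actual values by a setting $w$ with which $\{X\}$ passes the test of Definition 4. The degree is $0$ if there is no such setting. The next result holds with either the original or the updated test. We call a variable without parents an *input*.

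**Theorem 4.** *Over a Boolean library containing $1$, $\wedge$ and $\vee$, there is no modular translation, bounded or not, under which the inputs that contribute to $event(Y)$ are always exactly the inputs with the greatest degree of responsibility for the root $Y$.* $\square$

A law that punishes everyone who caused some harm can therefore read its culprits from a modular translation. A law that punishes only the most responsible agents cannot do so.

## 7 Conclusions, related work and open issues

We have characterised the theories of causation captured by bounded modular translations into causal programs. These include the HP definitions, and contributory literals are what makes their representation possible.

The closest work is that of Fandinno (2016), who introduced the language and posed the problem. Cabalar and Fandinno (2017) compare contributory and actual causes through examples. Bochman and Lifschitz (2015) translate structural equations into causal theories, and Bochman (2018) gives a different definition of actual cause in that setting. Özcan et al. (2025) use answer set programming to check and find actual causes in binary models. Our aim differs in that the causes must be the justifications of a single stable model, where further rules can inspect them.

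For monotone database queries, causes under deletion of facts are the members of minimal supports (Meliou et al. 2010; Bertossi and Salimi 2017; Thapa and Staab 2026a). Thapa and Staab (2026b) show that this fails under stratified negation. Cheney (2010) argued on complexity grounds that Datalog rules cannot in general extract HP causes from provenance. Our negative results need no complexity assumption.

Several of our techniques have earlier sources. The treatment of quantifiers combines saturation (Eiter and Gottlob 1995) with nested minimisation (Cadoli et al. 2005). The subtraction in Lemma 2 is a form of the monus of provenance semirings (Geerts and Poggi 2010). The duality between necessary and sufficient sets is studied by Künnemann (2017). The encoding of automata in Theorem 2 follows ideas of Gottlob and Koch (2004) and Amarilli et al. (2015), and its invariance condition is in the spirit of Janin and Walukiewicz (1996). Theorem 4 uses the composition method of Feferman and Vaught (1959).

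We have not characterised unbounded translations, or translations with several stable models. Definitions that depend on the order in which events happen, such as that of Vennekens (2011), need richer models than ours. Finally, our translations make no attempt to economise on auxiliary labels, and it would be useful to find the smallest ones for the HP theories.

## Appendix A. Proof of Results

### A.1 Preliminary facts

For a vertex $r$ of a causal graph $G$, let $G{\restriction}r$ be the subgraph induced by the vertices that have an edge to $r$. These include $r$ itself.

**Lemma 1.** *For a label $r$, we have $G\le t\cdot r$ iff $r$ is a vertex of $G$ and $G{\restriction}r\le t$. Moreover, if $r$ is a vertex of $G{\restriction}s$, then $(G{\restriction}s){\restriction}r=G{\restriction}r$.*

*Proof.* If $H\le t$ and $H\cdot r\subseteq G$, then $H\subseteq G{\restriction}r$, so $G{\restriction}r\le t$. For the converse, note that $(G{\restriction}r)\cdot r=G{\restriction}r\subseteq G$. The last claim follows from transitivity. $\square$

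**Lemma 2.** *Suppose that the label $c$ occurs in no cause of $t$ or $u$, and that $I(A)=c*t+u$. Then*

$$I(c\text{ contributed to }A)=c*\sum\{G\in\max t\mid G\not\le u\}.$$

*Proof.* The causes of $I(A)$ are the minimal graphs among the $c*G$ with $G\in\max t$ and the $H\in\max u$. Only the graphs of the first kind contain $c$, and they are pairwise incomparable. Furthermore, $H\subseteq c*G$ iff $H\subseteq G$, and then the inclusion in $c*G$ is strict. So $c*G$ is a cause iff $G\not\le u$. $\square$

For a set $\Gamma$ of labels, let $h_\Gamma(t)=1$ if some cause of $t$ does not meet $\Gamma$, and $h_\Gamma(t)=0$ otherwise. Thus $A$ is true iff $h_\emptyset(I(A))=1$. The set $\Gamma$ is necessary for $A$ iff, in addition, $h_\Gamma(I(A))=0$.

**Lemma 3.** *The map $h_\Gamma$ sends $+$ to $\vee$, both $*$ and $\cdot$ to $\wedge$, and a label $l$ to the truth value of $l\notin\Gamma$. It therefore sends the least model of a program with only atoms and terms in its bodies to the least model of the resulting Horn program.*

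*Proof.* The vertices of $G*H$ and of $G\cdot H$ are those of $G$ together with those of $H$. This gives the first claim. The second follows by induction on the iterations of the direct consequences operator. $\square$

### A.2 Proof of Proposition 1

***Normal form.*** Replace first-order variables by singleton sets. Being a singleton is definable from inclusion by set quantification. We may therefore assume that the atomic formulas are the following:

- $S\not\subseteq T$;
- $\sigma(S)$: some member of $S$ has mechanism $\sigma$;
- $par_i(S,T)$: some member of $T$ has its $i$-th parent in $S$;
- $R(S,T)$: some pair in $S\times T$ belongs to the ancestral relation $R$.

Call the free variable $V_0$. After passing to prenex form and inserting dummy set quantifiers, we have $\varphi=\varphi_1$, where

$$\varphi_j=\exists V_j\,\neg\varphi_{j+1}\qquad(1\le j\le m).$$

Here $m\ge1$, the $V_j$ are distinct set or relation variables, and $\varphi_{m+1}$ is built by $\wedge$ and $\vee$ from atomic formulas and their negations.

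***Assignments as graphs.*** We use global labels $c_1,\dots,c_m$. The local symbols are $S^0,S^1$ for each set variable $S$, and $R^0,R^1,\hat R$ for each relation variable $R$. Let $\rho(X)$ be the product of all labels $R^b(X)$, over all $R$ and $b$. If there are no relation variables, then $\rho(X)=1$ and we omit it.

A *token* is a tuple $(S,X,b)$, or a tuple $(R,X,Z,b)$ with $X\preceq Z$, where $b\in\{0,1\}$. It records that $X\in S$, respectively $(X,Z)\in R$, has truth value $b$. An assignment is identified with its set of tokens. The graphs of the tokens are

$$\langle S,X,b\rangle=S^b(X)\cdot\rho(X),\qquad\langle R,X,Z,b\rangle=R^b(X)\cdot\hat R(Z),$$

except that $\langle V_0,X,1\rangle$ also has the isolated vertex $X$. For a set $\Theta$ of tokens, let $\langle\Theta\rangle$ be the product of their graphs.

Apart from isolated vertices, $\langle\Theta\rangle$ has three layers: the labels $S^b(X)$, the labels $R^b(X)$ and the labels $\hat R(Z)$. Every edge other than a loop goes to a later layer. Transitive closure therefore adds only edges from the first layer to the third. It follows that $S^b(X)$ is a vertex iff $(S,X,b)\in\Theta$, and that $R^b(X)\to\hat R(Z)$ is an edge iff $(R,X,Z,b)\in\Theta$. Hence

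$$\langle\Theta\rangle\subseteq\langle\Theta'\rangle\quad\text{iff}\quad\Theta\subseteq\Theta'. \tag{2}$$

***Values computed by regular rules.*** A block can form terms over its own labels, sums, products and applications of its own labels. It can also distinguish cases by its mechanism and read the atoms of its parents. Given a predicate $e$, the rules

$$s(x)\leftarrow e(x)\qquad s(x)\leftarrow s(x_i)\quad(1\le i\le k)\qquad s'(x)\leftarrow e(x),s'(x_1),\dots,s'(x_k)$$

give $s(Z)=\sum_{X\preceq Z}e(X)$ and $s'(Z)=\prod_{X\preceq Z}e(X)$. Shared ancestors do no harm, since sum and product are idempotent. We use these constructions freely, and identify a predicate with its value at the root $Y$. Unrestricted indices range over $M_Y$.

Define

$$all_S=\prod_X\big(\langle S,X,0\rangle+\langle S,X,1\rangle\big),\qquad all_R=\prod_Z\Big(\Big(\prod_{X\preceq Z}\big(R^0(X)+R^1(X)\big)\Big)\cdot\hat R(Z)\Big).$$

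By distributivity, $all_V$ is the sum of the graphs $\langle\alpha\rangle$ over all assignments $\alpha$ to $V$. Replacing $+$ by $*$ in these expressions gives $full_V$, the product of the graphs of all tokens of $V$.

***The quantifier-free part.*** Associate values with the atomic formulas and their negations as follows. In the second row, $X$ ranges over the variables with mechanism $\sigma$. In the third, $Z$ ranges over the variables that have an $i$-th parent $Z_i$.

| Formula | Value | Value for its negation |
|---|---|---|
| $S\not\subseteq T$ | $\sum_X S^1(X)*T^0(X)$ | $\prod_X(S^0(X)+T^1(X))$ |
| $\sigma(S)$ | $\sum_X S^1(X)$ | $\prod_X S^0(X)$ |
| $par_i(S,T)$ | $\sum_Z S^1(Z_i)*T^1(Z)$ | $\prod_Z(S^0(Z_i)+T^0(Z))$ |
| $R(S,T)$ | $\sum_Z T^1(Z)*(e^+(Z)\cdot\hat R(Z))$ | $\prod_Z(T^0(Z)+e^-(Z)\cdot\hat R(Z))$ |

In the last row,

$$e^+(Z)=\sum_{X\preceq Z}S^1(X)\cdot R^1(X),\qquad e^-(Z)=\prod_{X\preceq Z}\big(S^0(X)+R^0(X)\big).$$

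Let $\alpha$ be an assignment to $V_0,\dots,V_m$. We claim that $\alpha$ satisfies each of these formulas iff $\langle\alpha\rangle$ belongs to its value. For the first three rows this is immediate.

For the last row, consider $\langle\alpha\rangle{\restriction}\hat R(Z)$ and a variable $X\preceq Z$. This graph contains $R^b(X)$ iff $(R,X,Z,b)\in\alpha$. It contains $S^{b'}(X)$ iff $(S,X,b')\in\alpha$, and it has an edge from the latter vertex to the former. By Lemma 1, $\langle\alpha\rangle\le e^+(Z)\cdot\hat R(Z)$ iff some $X\in S$ has $(X,Z)\in R$. Likewise, $\langle\alpha\rangle\le e^-(Z)\cdot\hat R(Z)$ iff there is no such $X$. This proves the claim.

Reading $\vee$ as $+$ and $\wedge$ as $*$, we obtain a value $w_{m+1}$ without global labels such that $\langle\alpha\rangle\le w_{m+1}$ iff $\alpha\models\varphi_{m+1}$.

***Quantifiers.*** Let $pad_{m+1}=1$ and $pad_j=c_j*full_{V_j}*pad_{j+1}$. Each $pad_j$ is a single graph. For $j=m,\dots,1$, add to every block the rules

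$$\begin{aligned}
test_j(x)&\leftarrow c_j,\ pad_{j+1}(x),\ all_{V_0}(x),\dots,all_{V_j}(x)\\
test_j(x)&\leftarrow w_{j+1}(x)\\
w_j(x)&\leftarrow(c_j\text{ contributed to }test_j(x)),\ full_{V_j}(x).
\end{aligned}$$

We show by downward induction that no $c_i$ with $i<j$ occurs in a cause of $w_j$, and that every assignment $\alpha$ to $V_0,\dots,V_{j-1}$ satisfies

$$pad_j*\langle\alpha\rangle\le w_j\quad\text{iff}\quad\alpha\models\varphi_j. \tag{3}$$

Both statements hold for $j=m+1$. Assume them for $j+1$. The value of $test_j$ is $c_j*t+w_{j+1}$, where $t$ is the sum of the graphs $pad_{j+1}*\langle\beta\rangle$ over all assignments $\beta$ to $V_0,\dots,V_j$. By (2) these graphs are pairwise incomparable, so they are the causes of $t$. Lemma 2 and the induction hypothesis give

$$I_M(c_j\text{ contributed to }test_j(Y))=\sum\{c_j*pad_{j+1}*\langle\beta\rangle\mid\beta\not\models\varphi_{j+1}\}.$$

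Multiplication by $full_{V_j}$ absorbs the tokens of $V_j$. Hence

$$w_j=\sum\{pad_j*\langle\alpha\rangle\mid\alpha\models\varphi_j\}. \tag{4}$$

Together with (2), this proves both statements for $j$.

Finally, let $F=\prod_X\big((V_0^0(X)*V_0^1(X))\cdot\rho(X)\big)$ and $q=w_1*F$. If $\alpha$ assigns the set $S$ to $V_0$, then $\langle\alpha\rangle*F=F*\prod S$. So (4) gives the required equation with $K=pad_1*F$, which contains $c_1$.

No block is recursive in its own atoms, so all blocks are stratified. Give $test_j$ level $m-j$, give $w_j$ level $m-j+1$, give $q$ level $m$, and give all other predicates level $0$. This shows that the translation is bounded. Application is used only when there are relation variables. $\square$

### A.3 Proof of Proposition 2

***Codes.*** A *slot* is a global label, a local symbol, or the placeholder $x$. Write $\lambda[X]$ for the label that slot $\lambda$ denotes in the block of $X$. Then $\lambda[X]=\mu[Z]$ iff $\lambda=\mu$ and either $\lambda$ is global or $X=Z$.

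A *code* is a tuple $(R_{\lambda\mu})$ of ancestral relations, indexed by pairs of slots. It describes the least causal graph that has an edge $\lambda[X]\to\mu[Z]$ for every $(X,Z)\in R_{\lambda\mu}$. Such graphs are called *codable*.

A set of labels is described by one set of variables per slot, and transitive closure is definable by set quantification. The edge relation of a coded graph is therefore ASO-definable from its code. Thus ASO can quantify over codable graphs and compare them by inclusion.

If $G$ is codable, so is $G{\restriction}r$: keep the coded edges whose targets lie in $G{\restriction}r$, and add the loop at $r$. The relation $H=G{\restriction}r$ is then also ASO-definable.

**Lemma 4.** *Consider a stratified program made of blocks that satisfy conditions 1–3 of Definition 6. In its causal stable model, every cause of an atom $p(Z)$ has a code that uses only variables of $M_Z$.*

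*Proof.* We use induction along the computation of the stable model. A cause of a term in the block of $Z$ is coded using only the pair $(Z,Z)$. Sums and causal literals select among existing causes, and negated literals have value $0$ or $1$. A product of two graphs is coded by the union of their codes. To code $G\cdot\mu[Z]$, add $(Z,Z)$ to $R_{\mu\mu}$, and add $(X,Z)$ to $R_{\lambda\mu}$ for each vertex $\lambda[X]$ of $G$. By induction we can take $X\preceq Z$. $\square$

Consequently, once "$G\le I(A)$" is expressible for codable $G$, so is "$G\in\max I(A)$". It is enough to test the codable proper subgraphs of $G$. The satisfaction of every literal on $A$ is then expressible too.

***Removing negated and necessary literals.*** A *selection* $\bar U$ gives, for each rule $\pi$ of each $\tau_\sigma$, a set $U_\pi$ of variables with mechanism $\sigma$. Form a program by keeping the instance of $\pi$ at $X$ iff $X\in U_\pi$. In the instances kept, delete the negated literals and replace the necessary literals by their atoms. Let $I_{\bar U}$ be the causal stable model of this program.

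Call $\bar U$ *correct* if it keeps exactly the instances whose negated and necessary literals are all satisfied by $I_{\bar U}$. In $\tau(M)$ these literals refer to lower strata. When satisfied, they have value $1$ or the value of their atom, respectively. Otherwise they have value $0$. By induction on the strata of $\tau(M)$, there is therefore exactly one correct selection, and it satisfies $I_{\bar U}=I_M$.

It remains to express "$G\le I_{\bar U}(p(Z))$" in terms of $\bar U$, $Z$ and a code for $G$. Correctness of $\bar U$ is then expressible. Quantifying existentially over a correct selection yields formulas for $\mathcal N$ and $\mathcal C$.

***Membership in a value.*** Write $I$ for $I_{\bar U}$. Since $\tau$ is bounded, the selected program is stratified by the levels of its predicates. We use induction on these levels, whose number does not depend on $M$.

At a given level, call a body element *known* if it is a term, an atom of lower level, or a contributory literal. For known $B$ and codable $G$, the statement $G\le I(B)$ is expressible:

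- a term is a fixed finite sum of graphs on the labels of its block;
- atoms of lower level are covered by the induction hypothesis;
- $G\le I(\mathcal A\text{ contributed to }A)$ iff some subgraph of $G$ belongs to $\max I(A)$ and meets $\mathcal A$.

Fix a codable graph $G$. A *view* is a pair $v=(\lambda,Z)$, where either $\lambda=\top$, or $\lambda$ is a slot and $\lambda[Z]$ is a vertex of $G$. Put $G_v=G$ in the first case and $G_v=G{\restriction}\lambda[Z]$ in the second.

A *judgement* is a triple $((\lambda,Z),p,X)$ consisting of a view, a predicate of the current level, and a variable $X\preceq Z$. A set of judgements is thus a tuple of ancestral relations, one for each pair $(\lambda,p)$.

Take a view $v=(\lambda,Z)$, a variable $X\preceq Z$ and a selected rule $r:p(X)\leftarrow B_1,\dots,B_m$ of the current level, such that $r=1$ or $r$ is a vertex of $G_v$. Let $v'=v$ if $r=1$, and let $v'=(\mu,X)$ if $r=\mu[X]$. A set $J$ of judgements is *closed* if, for every such choice, $(v,p,X)\in J$ whenever

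- $G_{v'}\le I(B_i)$ for every known $B_i$, and
- $(v',p',X')\in J$ for every other body element $B_i=p'(X')$.

The triples in the second condition are judgements, because $X'\preceq X\preceq Z$. Being closed is expressible in ASO.

By Lemma 1, a graph $G_v$ belongs to $(t_1*\dots*t_m)\cdot r$ iff $r$ is $1$ or a vertex of $G_v$, and $G_{v'}\le t_i$ for all $i$. Now generate the least closed set in stages from $\emptyset$. By induction on $n$, its $n$-th stage contains $(v,p,X)$ iff $G_v$ belongs to the value of $p(X)$ after $n$ iterations of the direct consequences operator for this level. Therefore

$$G\le I(p(Z))\quad\text{iff}\quad((\top,Z),p,Z)\text{ belongs to every closed set}.$$

The right-hand side is an ASO formula, which completes the induction.

If $\tau$ is flat, causes have no edges other than loops, so they can be coded by one set of variables per slot. Only the view $\top$ is needed, and a judgement is just a pair $(p,X)$. The same construction then quantifies only over sets. $\square$

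### A.4 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The "only if" directions are Proposition 2.

For the converse, let $\varphi(S)$ say that the complement of $S$ is not in $\mathcal N(M)$. Since $\mathcal N(M)$ is closed under supersets, this means that $S$ meets every member of $\mathcal N(M)$. Let $\varphi'(S)$ say that $S=\mathcal C(M)$. Apply Proposition 1 to both formulas, using disjoint predicates and auxiliary labels. Add the rules $event(x)\leftarrow q(x)$ and $event(x)\leftarrow q'(x)$.

Each of the resulting graphs $K$ and $K'$ has a label that the other lacks. So the causes of $event(Y)$ are $K'*\prod\mathcal C(M)$ and the graphs $K*\prod S$ for the minimal sets $S$ satisfying $\varphi$.

If $\mathcal A\in\mathcal N(M)$, then $\mathcal A$ meets every such $S$. It also meets $\mathcal C(M)$, because it contains a minimal member of $\mathcal N(M)$, which is non-empty. Hence $\mathcal A$ is necessary. If $\mathcal A\notin\mathcal N(M)$, its complement satisfies $\varphi$ and contains a minimal such $S$. Hence $\mathcal A$ is not necessary.

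The minimal members of $\mathcal N(M)$ lie in $\mathcal C(M)$. So whenever $S$ satisfies $\varphi$, so does $S\cap\mathcal C(M)$. Every minimal $S$ is therefore included in $\mathcal C(M)$, and the contributing variables are exactly those of $\mathcal C(M)$. $\square$

*Proof of Corollary 1.* A setting of some variables is a tuple of disjoint sets indexed by $D$. A total setting is the solution under an intervention iff it agrees with the intervention on the variables that are set, and satisfies the equation of every other variable. This condition is first-order, because the library is finite. The root is first-order definable as well.

The tests of Definition 4, and minimality, quantify only over sets and settings. So all $\mathcal N_d$ and $\mathcal C_d$ are MSO-definable, and Theorem 1 applies. $\square$

### A.5 Proof of Theorem 2, Corollary 2 and Proposition 3

*Proof of Theorem 2.* Suppose that $\tau$ has no contributory literals and captures $\mathcal N$. Fix a set $\mathcal A$ of variables. The *state* of a variable $X$ consists of the bits $h_{\mathcal A}(I_M(p(X)))$ and $h_\Gamma(I_M(p(X)))$, for all predicates $p$ and all sets $\Gamma$ of global labels. There are finitely many states. We claim that the state of $X$ is determined by its mechanism, the states of its parents, and whether $X\in\mathcal A$.

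Let $\Gamma$ range over the sets of labels available to the block of $X$. On the atoms of the parents, $h_\Gamma$ depends only on the global labels in $\Gamma$, so it is known. Go through the strata of the block in order. The values of all the $h_\Gamma$ on lower strata determine which negated and necessary literals hold. Replace each such literal accordingly by $0$, $1$ or its atom. Lemma 3 then determines $h_{\mathcal A}$ and every $h_\Gamma$ on the current stratum. This proves the claim.

The state of the root determines whether $\mathcal A\in\mathcal N(M)$. An MSO formula can guess the states and check them locally. Moreover, each copy of a variable in $(M^u,\mathcal A^u)$ has the same state as its original. So $\mathcal N$ is MSO-definable and invariant under unravelling.

Conversely, suppose that $\mathcal N$ has these two properties. Every MSO-definable set of finite ranked trees is recognised by a deterministic bottom-up automaton (Thatcher and Wright 1968; Doner 1970). Take one that accepts a tree-shaped model $T$ with marked set $\mathcal B$ iff $\mathcal B\in\mathcal N(T)$. Write $\delta(\sigma,b,\bar s)$ for its transitions, where $b=1$ at marked nodes. For each tuple $\bar s$ of states, let $\tau_\sigma$ contain

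$$\begin{aligned}
st_{\delta(\sigma,1,\bar s)}(x)&\leftarrow st_{s_1}(x_1),\dots,st_{s_k}(x_k)\\
x:\ st_{\delta(\sigma,0,\bar s)}(x)&\leftarrow st_{s_1}(x_1),\dots,st_{s_k}(x_k).
\end{aligned}$$

Add $event(x)\leftarrow st_s(x)$ for every rejecting state $s$.

By Lemma 3 and induction, $h_{\mathcal A}(I_M(st_s(X)))=1$ iff some marking of $(M_X)^u$ that includes all copies of members of $\mathcal A$ leads to state $s$. So $h_{\mathcal A}(I_M(event(Y)))=1$ iff some superset of $\mathcal A^u$ is not in $\mathcal N(M^u)$. By closure under supersets and invariance, this holds iff $\mathcal A\notin\mathcal N(M)$. Taking $\mathcal A=\emptyset$ shows that $event(Y)$ is true. Hence the translation captures $\mathcal N$. $\square$

*Proof of Corollary 2.* In Example 1, the set $\{suzy\}$ passes none of the tests. Setting $suzy$ to $1$ gives $dead=1$, unless $dead$ is itself set to $0$. The modified test does not allow that, and in the other tests it violates (b). Setting $suzy$ to $0$ changes nothing in the modified test, and makes (a) contradict (b) in the other two.

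In the unravelling, changing only the copy of $suzy$ that is the parent of $billy$ gives $dead=0$. That copy passes all three tests with no other variable set. So no $\mathcal N_d$ is invariant, and Theorem 2 applies. $\square$

*Proof of Proposition 3.* By Theorem 2, we may assume that $M$ is a tree. An easy induction shows that $val_v(X)$ is true iff $v$ is the actual value of $X$.

Call $X$ *exposed* if $\mathcal A$ is necessary for $event(X)$. By the rules, $X$ is exposed iff $X\in\mathcal A$, or the actual values of its unexposed parents do not force its actual value.

Call $X$ *changeable* if its value changes under some intervention that sets members of $\mathcal A$ and freezes other variables. The subtrees of the parents are disjoint, so each changeable parent can be flipped or left alone independently of the others. Thus being changeable obeys the same recursion as being exposed. Finally, the root is changeable iff $\mathcal A\in\mathcal N_{\rm mod}(M)$. $\square$

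### A.6 Proof of Theorem 3

Let $k=\lfloor\frac14(m/\log m)^{2/3}\rfloor$. Alon and Boppana (1987) proved that monotone circuits detecting a $k$-clique in an $m$-vertex graph have size $\exp(\Omega((m/\log m)^{1/3}))$.

The model $M_m$ has inputs $z$, $g_u$ for $1\le u\le m$, and $e_{uv}$ for $1\le u<v\le m$, all with value $0$. It also has the variables

$$d_{uv}=z\wedge(\neg g_u\vee\neg g_v\vee e_{uv}),$$

each given by a single equation. The remaining variables form a circuit of $O(m^2)$ binary $\wedge$ and $\vee$ gates. Its output is the root, and it tests whether all $d_{uv}$ and at least $k$ of the $g_u$ are $1$. Every variable has actual value $0$.

Let $E$ be a set of variables $e_{uv}$, viewed as a graph, and let $\mathcal A_E=E\cup\{z,g_1,\dots,g_m\}$. We claim that $\mathcal A_E\in\mathcal N_{\rm mod}(M_m)$ iff $E$ contains a $k$-clique.

Given a clique, set $z$, the members of $E$ and the $g_u$ of the clique to $1$, and the other $g_u$ to $0$. The root becomes $1$. Conversely, freezing a gate at $0$ can only lower the output of the monotone circuit. So an intervention that changes the root must make all $d_{uv}$ and at least $k$ of the $g_u$ equal to $1$. For any two such $u<v$ we get $e_{uv}=1$, which requires $e_{uv}\in E$. This proves the claim.

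Now let $\Pi$, $I$ and $A$ be as in the statement. Form a program $Q$ from $\Pi$ by replacing each negated literal by its value under $I$. Replace each necessary literal by its atom if $I$ satisfies the literal, and by $0$ otherwise.

These replacements preserve values under $I$, so $I$ is a model of $Q$. Under any interpretation, each literal of $\Pi^I$ has a value included in that of its counterpart in $Q$. So every model of $Q$ is a model of $\Pi^I$. Hence $I$ is the least model of $Q$.

By Lemma 3, $h_{\mathcal A}(I(A))$ is obtained by iterating a Horn program at most once per atom. This gives a monotone circuit of size $O(|\Pi|^2)$ in the inputs "$l\notin\mathcal A$". Its dual is a monotone circuit in the inputs "$l\in\mathcal A$" that decides whether $\mathcal A$ is necessary. Restricted to the sets $\mathcal A_E$, it detects $k$-cliques. Therefore $|\Pi|\ge2^{m^{1/4}}$ for all large $m$. $\square$

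### A.7 Proof of Theorem 4

Let $M_{a,b}$ have root $Y=Y_1\wedge Y_2$. The variables $Y_1$ and $Y_2$ are the roots of disjoint complete binary trees of $\vee$ gates, of depths $a$ and $b$. All inputs have value $1$.

Let $X$ be an input of the left tree. It passes both tests when the $a$ siblings along its path to $Y_1$ are set to $0$. Conversely, (a) and (b) imply that $Y$ depends on $X$ under $w$. Then no variable on the path from $X$ to $Y$ lies in $W$, and all $a$ siblings have value $0$. So $w$ sets some variable to $0$ in each of their disjoint subtrees. Left inputs therefore have degree of responsibility $1/(a+1)$. Likewise, right inputs have degree $1/(b+1)$.

If the translation in the statement existed, we would have

$$\text{some left input contributes to }event(Y)\text{ in }M_{a,b}\quad\text{iff}\quad a\le b. \tag{5}$$

Extend ASO by atomic formulas $O_{p,i}$, for each predicate $p$ and $i=1,2$. The formula $O_{p,i}$ says of a code that its restriction to $M_{Y_i}$ describes a graph in $I_M(p(Y_i))$. By Lemma 4, $G\le I_M(p(Y_i))$ iff some subgraph of $G$ has a code within $M_{Y_i}$ that satisfies $O_{p,i}$.

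Apply the construction of A.3 to the block of $Y$ alone. Its strata serve as levels, and the atoms of $Y_1$ and $Y_2$ are treated as known. This expresses the left-hand side of (5) by one sentence of the extended logic, independent of $a$ and $b$. Eliminate its first-order variables as in A.2.

Split an assignment into a left, a right and a root part, according to the position of $X$ in its tokens $(S,X,\cdot)$ and $(R,X,Z,\cdot)$. A *left condition* is any condition that depends only on $a$ and the left part. Right conditions are defined symmetrically, and a *root condition* depends only on the root part. We claim that, on the models $M_{a,b}$, every formula is equivalent to a finite Boolean combination of such conditions on its free variables.

Each $O_{p,i}$ is a left or a right condition. For the other atomic formulas, distinguish cases by the positions of the witnesses. No witnessing pair has one member in each tree, so each case is a conjunction of conditions. Boolean connectives preserve the claim. For an existential quantifier, put the combination in disjunctive normal form. The three parts of the quantified variable can be chosen independently, so in each disjunct the quantifier applies separately to the left, right and root conditions. This proves the claim.

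For our sentence, the left conditions are finitely many properties of $a$ alone. Choose $a<a'$ that agree on all of them. The sentence then has the same truth value in $M_{a,a}$ and $M_{a',a}$, which contradicts (5). $\square$
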